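# The Metric Matters for Moment Trees: Exact Limits for Detecting Drift with Unchanged Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Moment Tree bins a data stream by learning to predict arrival times. Drift is then detected by comparing the leaf histograms of two time windows. Hinder, Vaquet and Hammer found empirically that the metric used for this comparison has little influence. We ask what happens when the drift leaves every single feature unchanged, so that the first split is pure noise. For trees of degree one and any fixed depth at least two, we determine the limiting performance exactly. If the drift vanishes to order $\alpha$ at the boundary of the data space, the best difference between detection rate and false alarm rate tends to $1/(2+2\alpha)$ for total variation. For the Hellinger and Jensen–Shannon distances it tends to $1/(1+2\alpha)$, and no function of the tree and its histograms does better. For XOR drift and depth at least three, the estimated total variation converges in distribution to a fair coin.

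## 1 Introduction

The distribution behind a data stream may change over time, which is known as concept drift. Most detectors collect a window, build a descriptor, compute a similarity between two parts of the window, and normalize the result [13]. Hinder, Vaquet and Hammer [7] compared choices for the second and third stage and concluded that the descriptor matters much more than the similarity. They proposed Moment Trees [8] as descriptors, and conjectured that these are drift detecting and precise when combined with total variation.

A Moment Tree chooses each split by inspecting one feature at a time. If the drift only affects the dependence between features, its root sees nothing, just like the marginal binning that it is meant to improve on. We ask **how likely the tree is to find such drift anyway, and how much of the resulting error is due to the descriptor and how much to the metric.**

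Both parts can be computed exactly. The first split cuts off a slab of width $n^{-V}$, where $n$ is the window size and $V$ is asymptotically uniform on $[0,1]$. If this slab is too thin, no fixed number of further splits repairs the damage. The metrics differ in how thick the slab has to be, and this turns into different detection probabilities.

Section 2 fixes the setup, and Section 3 describes the estimators and earlier work. Section 4 states the results, and Section 5 evaluates them on examples. The proofs are in the appendix.

## 2 Problem Setup

Let $\mathcal X=[0,1]^d$ with $d\ge2$. A window consists of $n$ i.i.d. pairs $(X_i,T_i)$ with $T_i$ uniform on $[0,1]$. There is one abrupt drift at $t_0\in(0,1)$: given $T_i$, the point $X_i$ has law $P$ if $T_i\le t_0$ and law $Q$ otherwise. Put
$$\mu=t_0P+(1-t_0)Q,\qquad \nu=P-Q.$$
We write $\mathbb P_1$ for the law of this window, and $\mathbb P_0$ for its counterpart without drift, in which both concepts equal $\mu$.

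### 2.1 Drift with Unchanged Marginals

We assume that $P$ and $Q$ have bounded densities $p$ and $q$, and that all their one-dimensional marginals are uniform. For each of the $2d$ faces $F$ of the cube, let $F_s$ be the *slab* of points within distance $s$ of $F$.

**Definition 1.** The drift has *order* $\alpha_F=\alpha\in[0,\infty)$ at $F$ if there are $c,C>0$ such that

1. $|p(x)-q(x)|\le C\operatorname{dist}(x,F)^\alpha\,(p(x)+q(x))$ for all $x$, and
2. some half-space $H=\{x_i\le b\}$ satisfies $|\nu(F_s\cap H)|\ge cs^{1+\alpha}$ for all small $s$.

It has order $\infty$ at $F$ if the first condition can be met for every $\alpha$.

We assume that every face has an order, and write $\langle\cdot\rangle$ for the average over the faces. For continuous densities, order $0$ means that on $F$ the conditional law of some other feature changes. Under $\mathbb P_0$ all orders are infinite.

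### 2.2 Research Question

We use the two questions of [7].

**"Whether".** As in [7], we grant every statistic its best threshold.

**Definition 2.** The *advantage* of a statistic $\hat d$ is
$$\operatorname{adv}_n(\hat d)=\sup_b\big(\mathbb P_1[\hat d>b]-\mathbb P_0[\hat d>b]\big).$$
The advantage $\operatorname{adv}_n^*$ of a descriptor is the supremum of $\operatorname{adv}_n(\hat d)$ over all measurable functions $\hat d$ of that descriptor.

The best balanced accuracy is $(1+\operatorname{adv}_n)/2$, so sure detection requires $\operatorname{adv}_n\to1$. The descriptor is responsible for the loss $1-\operatorname{adv}_n^*$, and the metric for the further loss $\operatorname{adv}^*_n-\operatorname{adv}_n(\hat d)$.

**"When".** Candidate split times range over a fixed compact set $I\subset(0,1)$ containing $t_0$. An estimator is *precise* for a given drift if the time $\hat t_0\in I$ of largest distance converges to $t_0$ in probability.

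## 3 Similarity Estimators

We study the Moment Tree of degree one, that is, the greedy regression tree (CART [2]) that predicts $T$ from $X$. Put $\xi_i=\sqrt{12}\,(T_i-\frac12)$. Let $N(A)$ be the number of samples in $A$, and let $\xi(A)$ be the sum of their $\xi_i$. An axis-parallel split of a node $R$ into $A$ and $R\setminus A$ has the *score*
$$\frac{\big|\xi(A)-\xi(R)N(A)/N(R)\big|}{\sqrt{N(A)\,(1-N(A)/N(R))}},$$
whose square is the decrease in squared error.

Down to a fixed depth $D\ge2$, every node with at least two samples is split with maximal score. Thresholds lie midway between consecutive samples, and ties are broken by a fixed rule. The descriptor consists of the tree and the arrival times in each leaf, or equivalently the tree and its cumulative histograms.

Let $\hat P_t$ and $\hat Q_t$ be the leaf histograms of the samples before and after $t$. We write $\hat d_{\rm TV}$, $\hat d_{\rm H}$ and $\hat d_{\rm JS}$ for the maximum over $t\in I$ of their total variation distance, squared Hellinger distance and Jensen–Shannon divergence. On a fixed finite binning these would behave alike: all three advantages tend to $1$ if $P$ and $Q$ differ on a bin, and are $0$ otherwise.

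It is classical that splits driven by noise prefer the ends of a node [2], and Ishwaran [10] argued that this helps a tree to recover. For one feature and a constant regression function, Cattaneo, Klusowski and Tian [3] showed that the first split index lies in $[n^a,n^b]$ with asymptotic probability at least $(b-a)/e$. They conjectured that the exponent is asymptotically uniform. Their lower bound has been extended to several independent features [4] and to weak signals [19].

The difficulty of pure interactions has been studied by simulation [1] and through lower bounds for Boolean features [15]. Forests have also been used for two-sample testing [6] and change point detection [12]. To our knowledge, none of these works gives an exact limiting probability of finding an interaction, or shows that it depends on the metric.

## 4 Theoretical Analysis

All limits are for $n\to\infty$. A statement holds *with high probability (whp) on an event* if the probability that the event occurs and the statement fails tends to zero.

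**Shape of the tree.** The root cuts off a slab $\hat F_{\hat s}$ with $\hat s=n^{-\hat V}\le\frac12$. By *large nodes* we mean the nodes on the path that always follows the child with more samples.

**Theorem 1.** *Write $\alpha=\alpha_{\hat F}$.*

*(a) The pair $(\hat F,\hat V)$ converges in distribution to a uniform face and an independent uniform variable on $[0,1]$.*

*(b) Whp on $\{(1+\alpha)\hat V>\frac12\}$, every split of a large node is parallel to $\hat F$ and lies in $\hat F_{3\hat s}$.*

*(c) Whp on $\{(1+2\alpha)\hat V<1\}$, the node $\hat F_{\hat s}$ has a child $A$ with $|\nu(A)|\ge c\,\hat s^{1+\alpha}$.*

Part (a) is the law conjectured in [3], for our uniform response. Like the bound in [3], it rests on the Darling–Erdős theorem.

Most of the work goes into (b). One might expect every level of the tree to get a new chance at a thick slab. However, a cut sits at a maximum of a random walk. Beyond a maximum, the walk resembles a three-dimensional Bessel process, as in Williams' path decomposition [17]. This process has higher standardized extremes than a free walk, so it captures the next cut, and the effect repeats.

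**"Whether".** The following is our main result.

**Theorem 2.** *For every fixed depth $D\ge2$,*
$$\operatorname{adv}_n(\hat d_{\rm TV})\to\Big\langle\frac1{2+2\alpha_F}\Big\rangle,\qquad
\operatorname{adv}_n(\hat d_{\rm H}),\ \operatorname{adv}_n(\hat d_{\rm JS}),\ \operatorname{adv}^*_n\to\Big\langle\frac1{1+2\alpha_F}\Big\rangle .$$
*For $\hat d_{\rm H}$ and $\hat d_{\rm JS}$, the threshold $(\log n)^2/n$ attains the limit with vanishing false alarm rate. For $\hat d_{\rm TV}$, thresholds with limiting false alarm rate $\beta\in(0,1)$ have limiting power*
$$\Big\langle\max\Big\{\beta,\ \frac{1+\beta}{2+2\alpha_F}\Big\}\Big\rangle .$$

Thus Hellinger and Jensen–Shannon are asymptotically optimal for this descriptor. Total variation is strictly worse as soon as one face has finite order.

The reason is that total variation ignores leaf sizes. It cannot tell a true difference in a thin slab from noise in a thick one. A normalization that inspects the leaf sizes counts as a different statistic here, and is bounded by $\operatorname{adv}_n^*$.

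**"When".** Total variation can locate drift that it does not detect.

**Corollary 1.** *Let $\hat t_0$ maximize the total variation. For every $\varepsilon>0$, whp on $\{(1+2\alpha_{\hat F})\hat V<1\}$ we have $|\hat t_0-t_0|<\varepsilon$. In particular, if all orders are $0$, the estimator is precise although its advantage tends to $\frac12$.*

## 5 Evaluation on Examples

Let $d=2$, $p=1+g(x_1)g(x_2)$ and $q=1-g(x_1)g(x_2)$, where $|g|\le1$ and $\int_0^1g=0$. Theorem 2 gives these limiting advantages.

| $g(x)$ | Order | Total variation | Hellinger, Jensen–Shannon, best possible |
|---|---|---|---|
| $\operatorname{sign}(x-\frac12)$ (XOR) | $0$ | $1/2$ | $1$ |
| $\cos2\pi x$ | $0$ | $1/2$ | $1$ |
| $\sin2\pi x$ | $1$ | $1/4$ | $1/3$ |
| $\sin^32\pi x$ | $3$ | $1/8$ | $1/7$ |
| zero near $0$ and $1$ | $\infty$ | $0$ | $0$ |

In the first two rows the whole loss is due to the metric, and in the last row it is due to the descriptor. The second and third rows differ only by a cyclic shift of the square. The last row shows that these trees are not drift detecting with any metric. The conjecture of [7] therefore fails for degree one and bounded depth.

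For XOR drift the true total variation is $1$, and a tree of depth two can represent it exactly. The estimate nevertheless stays random.

**Corollary 2.** *For XOR drift and every fixed $D\ge3$, the estimate $\hat d_{\rm TV}$ converges in distribution to a variable that equals $0$ or $1$ with probability $\frac12$ each.*

These are exact limits, not simulation results. The proof of Theorem 1(b) exploits a factor of only $\log\log n$, so they should not be read as predictions for short windows.

## 6 Conclusion

When drift preserves the marginals, the first split of a Moment Tree of fixed depth decides whether the drift is found. This yields exact detection probabilities and separates the loss of the descriptor from that of the metric. Replacing total variation by the Hellinger distance removes the second loss at no extra cost. Our results do not cover higher degrees, forests, fully grown trees, or faces without an order, such as those of pure noise features.

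## A Appendix

### A.1 Notation and cited results

The constants $c,C>0$ never depend on $n$, which is taken to be large. In Lemmas 1–3 they are absolute. Put
$$h=\sqrt{2\log\log n},\qquad\Lambda=\lceil h^6\rceil,$$
and define the level $y=y_m(K)>0$ by
$$h^me^{-y^2/2}\log n=K.$$
For fixed $m$ and $K$ we have
$$y_m(K)=h+o(1),\qquad y_m(K)-y_m(2K)\sim(\log 2)/h,\qquad y_{m+1}(K)=y_m(K/h).$$
So errors of size $o(1/h)$ are negligible, and a larger $m$ eventually gives a higher level whatever the constants $K$.

Let $S$ be a random walk with law $\mathbf P$ and steps uniform on $[-\sqrt3,\sqrt3]$. We use four known results.

**(T1)** [5, 9] For an $m$-dimensional Brownian motion $B$ and $0\le a<b$, there is $c_m>0$, depending only on $m$, with
$$\mathbb P\Big[\sup_{n^a\le u\le n^b}|B_u|/\sqrt u\le y_m(K)\Big]\to e^{-c_m(b-a)K}.$$
This is the Darling–Erdős theorem combined with Brownian scaling.

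**(T2)** [11] The walk can be coupled with a Brownian motion so that $\sup_{u\le n}|S_{\lfloor u\rfloor}-B_u|\le C\log n$ with probability at least $1-n^{-2}$.

**(T3)** Put $e(A)=\sqrt{n\mu(A)\log n}+\log n$. By the relative Vapnik–Chervonenkis inequalities [16], whp the number of samples in $A\times[0,t]$ is within $Ce(A)$ of its mean, simultaneously for all boxes $A$ and all $t$.

**(T4)** [18] For i.i.d. pairs $(\zeta_i,\zeta_i')$, the maximal correlation between $(\zeta_i)_{i\le n}$ and $(\zeta_i')_{i\le n}$ equals that between $\zeta_1$ and $\zeta_1'$.

Integrating (T3) over $t$ gives, with $\kappa=\sqrt3\,t_0(1-t_0)$,
$$|N(A)-n\mu(A)|+|\xi(A)+\kappa n\nu(A)|\le Ce(A).\tag{1}$$

### A.2 Successive cuts of a random walk

We use exponential tilting as in sequential analysis [14]. The steps have log-moment generating function $\psi(\lambda)\le\lambda^2/2$. Let $\mathbf P_\lambda$ be the law under which the step density is multiplied by $e^{\lambda x-\psi(\lambda)}$.

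Fix $\eta>0$. For $n^\eta\le j\le n$ and $\rho\in\{1,\Lambda\}$, put
$$\mathcal A(j,\rho)=\{S_i\ge-hi/\sqrt j\ \text{ for all }i\le\rho j\},\qquad\mathbb Q_{j,\rho}=\mathbf P[\,\cdot\mid\mathcal A(j,\rho)].$$
We also write $\mathbb Q_{j,\rho}$ for the corresponding expectation.

**Lemma 1.** *(a) For $x,\theta\ge0$ and $w\ge1$,*
$$\mathbf P_\lambda[x+S_i+\theta i\ge0\text{ for all }i\le w]\le C(1+x)(|\lambda|+\theta+w^{-1/2}).$$
*Moreover, $\mathbf P[\mathcal A(j,\rho)]\asymp h/\sqrt j$.*

*(b) For $h/4\le y\le2h$ and $1\le m\le m'$,*
$$\mathbf P\Big[\max_{m\le i\le m'}|S_i|/\sqrt i\ge y\Big]\le Che^{-y^2/2}\,(1+\log(m'/m)).$$
*If $m'\le\rho j$, the same bound holds under $\mathbb Q_{j,\rho}$ with the factor $h$ replaced by $h^3$.*

*Proof.* (a) By monotonicity we may assume $\lambda\ge0$ and $\theta\ge w^{-1/2}$. We may also assume that $\lambda+\theta$ is small, since otherwise the bound is trivial. Some $\omega\asymp\lambda+\theta$ then solves $\psi(\lambda-\omega)-\psi(\lambda)=\omega\theta$, so $e^{-\omega(x+S_i+\theta i)}$ is a $\mathbf P_\lambda$-martingale. By optional stopping, the probability $\pi(x)$ that $x+S_i+\theta i$ stays nonnegative forever satisfies
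$$1-e^{-\omega x}\le \pi(x)\le\omega(x+2).$$

Given survival up to time $w$, Harris' inequality shows that $S_{\lfloor w\rfloor}\ge0$ with probability at least $\frac12$. The position is then at least $\theta\lfloor w\rfloor\ge c/\omega$, from which the process survives forever with probability at least $c$. Hence survival up to $w$ has probability at most $C\pi(x)$. The lower bound on $\mathbf P[\mathcal A(j,\rho)]$ is $\mathbf P[S_1\ge1]\,\pi(1)$.

(b) It suffices to treat $m'\le m(1+1/h)$ with one factor $h$ fewer, and one sign $\sigma$. Let $\tau$ be the first time in $[m,m']$ at which $x:=\sigma S_\tau-y\sqrt\tau\ge0$. For $\lambda=\sigma y/\sqrt m$, the likelihood ratio at $\tau$ is
$$e^{-\lambda S_\tau+\tau\psi(\lambda)}\le e^{-|\lambda|x}\exp\Big(-\tfrac{y^2}2+\tfrac{y^2}2\big(\sqrt{\tau/m}-1\big)^2\Big)\le Ce^{-y^2/2}e^{-|\lambda|x}.$$
This proves the first bound.

For the second, put $\theta=h/\sqrt j$. We show that $\mathbf P[\tau\le m',\,\mathcal A(j,\rho)]\le C\theta h^2e^{-y^2/2}$.

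If $m>j/4$, the constraint up to time $m$ has $\mathbf P_\lambda$-probability at most $C\theta$, which suffices.

If $m\le j/4$, that constraint has $\mathbf P_\lambda$-probability at most $Ch/\sqrt m$. By (a), the constraint on $[\tau,j]$ contributes a further factor $C\theta(h\sqrt m+x)$. Since $(h\sqrt m+x)e^{-|\lambda|x}\le Ch\sqrt m$, the claim follows. ∎

The next lemma shows that the conditioned walk does reach the higher levels $y_3$.

**Lemma 2.** *For fixed $K$, uniformly in $n^\eta\le j\le n$,*
$$\mathbb Q_{j,1}\Big[\max_{i\le j}|S_i|/\sqrt i<y_3(K)\Big]\le Ce^{-c\eta K}+o(1).$$

*Proof.* Let $u_1=\lfloor j^{1/8}\rfloor$ and $u_2=\lfloor j^{1/4}\rfloor$, so that $hu_2/\sqrt j\le1$. By Lemma 1(a), applied after time $u_2$, the probability is at most
$$C\,\mathbf E\big[2+S_{u_2};\ -1\le S_i<y_3(K)\sqrt i\ \text{ for all }1\le i\le u_2\big].$$

Condition on the first $u_1$ steps. Couple the rest by (T2), with error $\Delta=C\log n$, and start the Brownian motion $B$ at $x=S_{u_1}+2+\Delta$. Failure of the coupling contributes $o(1)$. Otherwise, on the event above, $B$ stays positive up to time $u_2-u_1$ and ends above $2+S_{u_2}$. It also satisfies $B_u\le y_3(K/2)\sqrt u$ on $[j^{1/6},j^{1/5}]$.

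Weighting positive Brownian paths by their endpoint gives $x$ times the law of a three-dimensional Bessel process started at $x$. That process dominates the norm of a three-dimensional Brownian motion started at $0$. By scaling and (T1), the conditional expectation is therefore at most $x(e^{-c_3\eta K/60}+o(1))$.

Finally, optional stopping and Lemma 1(a) give
$$\mathbf E[x;\ S_i\ge-1\text{ for all }i\le u_1]\le3+C\Delta/\sqrt{u_1}\le C.\qquad∎$$

For a path $W$, put $W^{(k)}_u=W_k-W_{k+u}$. Call $k$ a *$y$-peak* of $W$ if
$$W_k\ge y\sqrt k,\qquad W_{k-u}\le W_k\ \text{ for }0\le u\le k/3,\qquad W^{(k)}\in\mathcal A(k,\Lambda).$$

**Lemma 3.** *Let $n^\eta\le k\le n$ and $h/4\le y\le2h$, and let $f\ge0$ depend on the first $\rho k$ steps of a path. Put $\Phi=\mathbf 1[k\text{ is a $y$-peak of }S]\,f(S^{(k)})$. Then*
$$\mathbf E\,\Phi\le\frac{Che^{-y^2/2}}k\,\mathbb Q_{k,\rho}f,\qquad\mathbb Q_{j,1}\Phi\le\frac{C\rho h^3e^{-y^2/2}}k\,\mathbb Q_{k,\rho}f\quad\text{if }k\le \frac j{2\Lambda}.$$

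*Proof.* Let $E$ be the event given by the first two peak conditions. Put $\theta=h/\sqrt j$ and $E'=\{S_i\ge-\theta i\text{ for }i\le k/3\}$. Tilt by $\lambda=y/\sqrt k$. The likelihood ratio at time $k$ is at most $e^{-y^2/2}e^{-\lambda(S_k-y\sqrt k)}$.

The event $E'$ concerns the first third of the steps, and the second peak condition concerns the last third. By Lemma 1(a), each has tilted probability at most $C\lambda$. The sum of the remaining steps has a log-concave density with variance of order $k$, so this density is at most $C/\sqrt k$. Integrating over that sum gives
$$\mathbf P[E]\le Ce^{-y^2/2}/\sqrt k,\qquad\mathbf E[S_k;E\cap E']\le Ch^2e^{-y^2/2}/\sqrt k.$$

The path $S^{(k)}$ is a copy of $S$ that is independent of the first $k$ steps. It contributes a factor of at most $\mathbf P[\mathcal A(k,\rho)]\,\mathbb Q_{k,\rho}f\le Chk^{-1/2}\,\mathbb Q_{k,\rho}f$. This proves the first bound.

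At a peak we have $1+S_{k+\rho k}+\theta(k+\rho k)\le C\rho S_k$. Also $k+\rho k\le2j/3$. By Lemma 1(a), the constraint of $\mathcal A(j,1)$ after time $k+\rho k$ contributes a factor of at most $C\theta\rho S_k$. Multiplying these bounds and dividing by $\mathbf P[\mathcal A(j,1)]\ge c\theta$ proves the second bound. ∎

Now regard the first $n$ steps of $S$ as responses ordered along one feature. Let $\Gamma(a,k)$ be the score of cutting the node $\{a+1,\dots,n\}$ after position $k$. Fix a small $\varepsilon>0$ and put $M=n^{1-\varepsilon/2}$. Set $k_0=0$, and let $k_{r+1}$ maximize $\Gamma(k_r,k)$ over $k_r<k\le M$.

**Lemma 4.** *Whp on $\{n^\varepsilon\le k_1\le n^{1-\varepsilon}\}$, we have $k_{r+1}\le2k_1$ and $\Gamma(k_r,k_{r+1})>y_2(1)$ for $1\le r\le D$.*

*Proof.* To avoid conditioning on earlier cuts, we construct a small family of candidate positions and show that the cuts never leave it. Fix $\delta>0$, and write $Z(a,k)=|S_k-S_a|/\sqrt{k-a}$. By Lemma 1(b), (T1) and (T2), there is $K_1$ such that, with probability at least $1-\delta$,
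$$\max_{k\le n}Z(0,k)<y_2(1),\qquad\max_{k\le M}Z(0,k)\ge y_1(K_1/2).\tag{2}$$

**Step 1: Candidates.** A *chain* consists of a choice $W^0=\pm S$ and positions $0=a_0<\dots<a_\ell$. Its gaps are $j_i=a_i-a_{i-1}$, and its paths are $W^i=(W^{i-1})^{(j_i)}$. Thus $W^i_u=\pm(S_{a_i+u}-S_{a_i})$.

Let $\eta_1=\varepsilon$. The family $\mathcal C_1$ consists of the chains with $\ell=1$ for which $j_1\in[n^{\varepsilon},n^{1-\varepsilon}]$ is a $y_1(K_1)$-peak of $W^0$. The family $\mathcal C_{r+1}$ consists of $\mathcal C_r$ and all extensions of its chains by a gap in $[n^{\eta_{r+1}},j_\ell/(2\Lambda)]$ that is a $y_3(K_{r+1})$-peak of $W^\ell$. The constants $K_{r+1}$ and $\eta_{r+1}\le\eta_r$ are chosen below. Each $\mathcal C_r$ contains all initial segments, with $\ell\ge1$, of its chains.

Put $L_1=CK_1$ and $L_{r+1}=L_r(1+CK_{r+1})$. If $f(j,\cdot)\ge0$ depends on the first $\rho j$ steps, then
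$$\mathbf E\sum_{\mathcal C_r}f(j_\ell,W^\ell)\le\rho L_r\sup_{n^{\eta_r}\le j\le n}\mathbb Q_{j,\rho}f(j,\cdot).\tag{3}$$
For $r=1$, sum the first bound of Lemma 3 over $k$. For the induction step, note that the sum of $f$ over the extensions of a chain depends only on the first $j_\ell$ steps of $W^\ell$. Apply (3) with $\rho=1$ to this sum, and then sum the second bound of Lemma 3 over $k$.

We want every chain in $\mathcal C_r$ to have the following properties, where $j=j_\ell$ and $z(u)=|W^\ell_u|/\sqrt u$:

- (i) $z(u)\ge y_3(K_{r+1}/2)$ for some $u\le j$;
- (ii) $z(u)<y_3(K_{r+1})$ for all $u\le n^{\eta_{r+1}}$;
- (iii) $z(u)<3h/2$ for all $u\le j$;
- (iv) $z(u)<h/2$ for all $j/(2\Lambda)\le u\le\Lambda j$.

By (3) and Lemmas 1 and 2, the expected numbers of chains violating them are at most, respectively,
$$CL_re^{-c\eta_rK_{r+1}}+o(1),\quad CL_rK_{r+1}\eta_{r+1}+o(1),\quad(\log n)^{-5/4+o(1)},\quad(\log n)^{-1/4+o(1)}.$$
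Choose first $K_{r+1}$ large and then $\eta_{r+1}$ small, so that the total is eventually below $\delta$. Then (2) and (i)–(iv) hold for all $r\le D$ with probability at least $1-(D+1)\delta$. We work on this event.

**Step 2: Cuts are local maxima.** By (2), the mean $\bar\xi_a$ of a node $\{a+1,\dots,n\}$ with $a\le M$ is $O(h/\sqrt n)$. Hence, for $a<k\le M$,
$$\Gamma(a,k)=(1+O(n^{-\varepsilon/2}))Z(a,k)+o(1/h).$$

Let $k$ maximize $\Gamma(a,\cdot)$, with value $Y\ge h/2$. Let $\sigma$ be the sign of $S_k-S_a-(k-a)\bar\xi_a$. The denominator $\sqrt{u(1-u/(n-a))}$ of the score is concave in $u$, so it lies below its tangent at $u=k-a$. Maximality therefore gives
$$\sigma(S_{k+u}-S_k)\le\vartheta u\quad\text{whenever }a<k+u\le M,\qquad\text{where }\vartheta=\frac{(1+o(1))\,Y}{2\sqrt{k-a}}.\tag{4}$$
Together with (2), this shows that $k_1$ is the endpoint of a chain in $\mathcal C_1$.

**Step 3: Induction.** Suppose that $k_r=a_\ell$ ends a chain in $\mathcal C_r$ with $a_1=k_1$. The gaps shrink by a factor of at least $2\Lambda$, so $k_r\le2k_1$. Put $k=k_{r+1}$ and $Y=\Gamma(k_r,k)$. By (i),
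$$Y\ge y_3(K_{r+1}/2)-o(1/h)>y_2(1).$$

Call an index $i\le\ell$ *close* if
$$k_r-a_i\le4(k-k_r)/\Lambda\qquad\text{and}\qquad|S_{k_r}-S_{a_i}|\le6h^{-2}\sqrt{k-k_r}.$$
For a close index,
$$Z(a_i,k)=(1+O(1/\Lambda))Y+o(1/h)\ge y_3(K_{r+1}).\tag{5}$$
The index $\ell$ is close. By (2) and (5), the index $0$ is not. Let $i\ge1$ be the smallest close index, and put $j=k-a_i$.

We claim that $j\le j_i/(2\Lambda)$. Otherwise (5) and (iv) force $j>\Lambda j_i$. But $k_r-a_{i-1}\le2j_i$, and $|S_{k_r}-S_{a_{i-1}}|\le3h\sqrt{j_i}$ by (2) and (iii). Then $i-1$ would be close, a contradiction.

Now (ii) gives $j\ge n^{\eta_{r+1}}$, and (iii) gives $Y\le3h/2+o(1)$. Hence $0<\vartheta\le h/\sqrt j$ in (4). Since $W^i\in\mathcal A(j_i,\Lambda)$, we have $W^i_j\ge-h\sqrt{j/(2\Lambda)}$. So (5) yields $W^i_j\ge y_3(K_{r+1})\sqrt j$. By closeness, $S_k-S_{a_i}$ has sign $\sigma$, and therefore $W^i_u=\sigma(S_{a_i+u}-S_{a_i})$.

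Applying (4) for $-j/3\le u\le\Lambda j$ shows that $j$ is a $y_3(K_{r+1})$-peak of $W^i$. Thus $a_0<\dots<a_i<k$ is a chain in $\mathcal C_{r+1}$, and in particular $k\le2k_1$. This completes the induction, and $\delta$ was arbitrary. ∎

### A.3 A proof of Theorem 1

Each feature is independent of $T$. Ordering the $\xi_i$ by distance from a face therefore gives a copy of the walk $S$. The copies for different faces are dependent.

Call $\min\{1,\log(1/s)/\log n\}$ the *exponent* of $s$. Partition $[0,1]$ into finitely many intervals $U$ of positive length. Write the best root score among the slabs $F_s$ with $s\le\frac12$ and exponent in $U$ as $y_1(K_{F,U})$. Let $\mathcal G_{F,v}$ be the $\sigma$-field generated by all arrival times and by the samples in $F_{n^{-v}}$.

**Lemma 5.** *The $K_{F,U}$ converge jointly to independent exponential variables with rates $c_1|U|$. If $v\in(0,1)$ is a partition point, the family of all $K_{F',U}$ with $F'\ne F$ or $U\subset[0,v]$ is asymptotically independent of $\mathcal G_{F,v}$, uniformly over its events.*

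*Proof.* Whp, every slab with $k\le n/\log n$ samples has score $|S_k|/\sqrt k+o(1/h)$. By Lemma 1(b) with $y=h/4$, whp all slabs with more samples have score below $0.9h$.

Shorten every $U$ by $\varepsilon$ at both ends. By Lemma 1(b), the probability that a discarded slab reaches $y_1(K)$ is at most $C\varepsilon K+o(1)$, with $C$ independent of $\varepsilon$. So it suffices to treat the shortened intervals and let $\varepsilon\to0$. The marginal limits then follow from (T2) and (T1).

For independence, let $E_{F,U}$ consist of the points of $F_{n^{-\varepsilon}}$ whose distance from $F$ has exponent in the original $U$, and whose distance from all other faces exceeds $n^{-\varepsilon}$. These regions are disjoint and have vanishing measure.

For a retained slab, $F_s\setminus E_{F,U}$ is a disjoint union of boundedly many boxes, of total measure at most $Csn^{-\varepsilon}$. By (1), whp the score of the slab equals
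$$\big|\xi(F_s\cap E_{F,U})-\mathbb E\,\xi(F_s\cap E_{F,U})\big|/\sqrt{ns}+o(1/h),$$
uniformly in $s$. The main term depends only on the samples in $E_{F,U}$.

Now let $E$ and $E'$ be disjoint sets of vanishing measure. Let $\zeta$ record $(X,T)$ if $X\in E$, and a fixed symbol otherwise. Let $\zeta'$ record $T$, and also $X$ if $X\in E'$. After subtracting a constant, any function $f(\zeta)$ vanishes for $X\notin E$. The Cauchy–Schwarz inequality then gives
$$\operatorname{Var}\mathbb E[f\mid\zeta']\le C\mu(E)\,\mathbb Ef^2\le C'\mu(E)\operatorname{Var}f.$$
By (T4), the maximal correlation between the samples in $E$ and the samples in $E'$ together with all arrival times tends to zero.

Applying this to one region at a time proves the first claim. For the second, take $\varepsilon<v$, let $E'=F_{n^{-v}}$, and let $E$ be the union of the regions concerned. ∎

**Part (a).** The root selects the smallest $K_{F,U}$. By Lemma 5, it selects $(F,U)$ with limiting probability $|U|/(2d)$.

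The limit of $\hat V$ has no atoms. From now on we may therefore assume that $\hat V$ stays at distance at least $2\varepsilon$ from $0$, $1$, $1/(2+2\alpha)$ and $1/(1+2\alpha)$, and let $\varepsilon\to0$ at the end. In upper bounds, an infinite order is replaced by a sufficiently large finite one.

**Part (b).** Fix $F=\hat F$. The root cut is the cut $k_1\sim n\hat s$ of Lemma 4, and by Lemma 5 its score is whp below $y_2(2)$.

Suppose inductively that the large node is $\mathcal X\setminus F_s$ with $N(F_s)=k_r\le2k_1$. Then $s\le3\hat s$ by (1), and hence $\sqrt n\,s^{1+\alpha}\le Cn^{-\varepsilon}$. The cut $k_{r+1}$ has score above $y_2(1)$, and it beats all other cuts from $F$ at positions up to $M$.

Every remaining split cuts off a set $F'_u\setminus F_s$ with $u\le\frac12$, where $F'\ne F$ or $N(F_u)>M$. We compare it with the root split at $F'_u$ by bounding the overlap $O=F'_u\cap F_s$.

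If $F'\ne F$ and $nu\le\log^4n$, then $O$ lies in a fixed set of measure $o(1/n)$, which whp contains no sample. In all other cases,
$$N(O)\le Cnu/\log n,\qquad|\xi(O)|\le C\sqrt{nu}/\log n.$$
For $F'\ne F$, this follows from (1), $\mu(O)\le Cus$ and $|\nu(O)|\le Cus^{1+\alpha}$. For $F'=F$, it follows from (2) and $k_r\le2n^{-\varepsilon/2}M$.

Compared with the root, the size of the node changes by a factor $1+O(n^{-\varepsilon})$, and its mean changes by $O(h\sqrt{k_r}/n)$. The score of the split therefore differs from a root score by $o(1/h)$, and it is below $y_2(1)$. Hence the tree chooses $k_{r+1}$.

**Part (c).** Write $F=\hat F$, $s=\hat s$ and $\Delta=s^\alpha\sqrt{ns}\ge n^\varepsilon$. By (1), we have $|\xi(F_s)|\le C\sqrt{ns\log n}$, and the half-space in Definition 1 splits $F_s$ with score at least $c\Delta$.

The chosen split scores at least as much. So its child $A$ with fewer samples satisfies $|\xi(A)|\ge c\Delta\sqrt{N(A)}$. Since the $\xi_i$ are bounded, $N(A)\ge c\Delta^2$. Then (1) gives $N(A)\asymp n\mu(A)$ and
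$$|\nu(A)|\ge cs^\alpha\sqrt{s\mu(A)}.$$
Definition 1 gives $|\nu(A)|\le Cs^\alpha\mu(A)$. Hence $\mu(A)\ge cs$, and the claim follows. ∎

### A.4 A proof of Theorem 2

Write $s=\hat s$, $\alpha=\alpha_{\hat F}$ and $\gamma(t)=\min\{t_0/t,\,(1-t_0)/(1-t)\}$. By (T3), whp for all nodes $A$ and all $t\in I$,
$$\hat P_t(A)-\hat Q_t(A)=\gamma(t)\nu(A)+O(e(A)/n),\qquad\hat P_t(A)+\hat Q_t(A)\asymp N(A)/n.\tag{6}$$

**Step 1: Hellinger and Jensen–Shannon.** Both divergences are within constant factors of
$$\sum_{\text{leaves }A}\frac{(\hat P_t(A)-\hat Q_t(A))^2}{\hat P_t(A)+\hat Q_t(A)},$$
which does not increase when bins are merged.

Under $\mathbb P_0$, every term is $O(\log n/n)$ whp. If $n\mu(A)\le C\log n$, bound the term by its denominator, and otherwise use (6).

Under $\mathbb P_1$, on $\{(1+2\alpha)\hat V<1\}$, the node from Theorem 1(c) shows that the sum at $t_0$ is at least $cs^{1+2\alpha}\ge n^{\varepsilon-1}$. So the threshold $(\log n)^2/n$ has vanishing false alarm rate, and its power is at least $\langle1/(1+2\alpha_F)\rangle-o(1)$.

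**Step 2: No statistic does better.** Let $\mathcal D$ be the descriptor, and let $\mathcal E$ be any measurable set of descriptors. Fix a face $F$ with $\alpha_F>0$, and fix $v$ with $1/(1+2\alpha_F)<v<1$.

Consider the tree in which the large nodes may only be split parallel to $F$, between two samples of $F_{n^{-v}}$. All other nodes are split as usual. The descriptor $\mathcal D'$ of this tree and its root score $y_1(K')$ are $\mathcal G_{F,v}$-measurable. Let $y_1(K'')$ be the best score among the excluded root splits.

The following holds under both $\mathbb P_0$ and $\mathbb P_1$. The event $\{\hat F=F,\ \hat V>v\}$ agrees with $\{K'<K''\}$ up to probability $o(1)$. On it, $\mathcal D=\mathcal D'$ whp by Theorem 1(b), because $(1+\alpha_F)v>\frac12$. By Lemma 5, $K''$ is asymptotically exponential with rate $c_1(2d-1+v)$ and independent of $\mathcal G_{F,v}$. Hence, for $i=0,1$ and uniformly in $\mathcal E$,
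$$\mathbb P_i[\mathcal D\in\mathcal E,\ \hat F=F,\ \hat V>v]=\mathbb E_i\big[\mathbf 1[\mathcal D'\in\mathcal E]\,e^{-c_1(2d-1+v)K'}\big]+o(1).\tag{7}$$

The field $\mathcal G_{F,v}$ is generated by $n$ i.i.d. observations, each consisting of $T$, and of $X$ if $X\in F_{n^{-v}}$. Since the marginals do not drift, the laws of one observation under $\mathbb P_0$ and $\mathbb P_1$ agree outside the slab. Their squared Hellinger distance is thus at most
$$C\int_{F_{n^{-v}}}\frac{(p-q)^2}{p+q}\le Cn^{-v(1+2\alpha_F)}=o(1/n).$$
So $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$ in total variation on $\mathcal G_{F,v}$, and the two values of (7) differ by $o(1)$.

Choose such a value $v_F$ for each face, with $v_F=1$ if $\alpha_F=0$. Summing over the faces gives
$$\mathbb P_1[\mathcal D\in\mathcal E]-\mathbb P_0[\mathcal D\in\mathcal E]\le\mathbb P_1[\hat V\le v_{\hat F}]+o(1)=\langle v_F\rangle+o(1).$$
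Letting $v_F\downarrow1/(1+2\alpha_F)$ matches Step 1.

**Step 3: Total variation.** We first show that $\hat d_{\rm TV}\ge\sqrt{s/n}$ whp. Let $\chi$ be the standardized indicator of $\{T>t_0\}$. Then $\xi=a\chi+\sqrt{1-a^2}\,\xi'$, where $a=\sqrt{3t_0(1-t_0)}$ and $\xi'$ is a bounded function of $T$ with mean $0$ and variance $1$.

For $k=N(\hat F_s)$, Lemma 5 gives $|\xi(\hat F_s)|=(1+o(1))h\sqrt k$. The law of the iterated logarithm, applied to each face, gives $|\xi'(\hat F_s)|\le(1+o(1))h\sqrt k$. Hence $|\chi(\hat F_s)|\ge ch\sqrt k$. Since $\chi(\mathcal X)=O_{\mathbb P}(\sqrt n)$, whp
$$|\hat P_{t_0}(\hat F_s)-\hat Q_{t_0}(\hat F_s)|\asymp\tfrac1n\big|\chi(\hat F_s)-\tfrac kn\chi(\mathcal X)\big|\ge ch\sqrt{s/n},$$
as claimed.

Two further bounds follow from Theorem 1 and (6).

- If $(1+2\alpha)\hat V<1$, which means $s^{1+\alpha}>\sqrt{s/n}$, then part (c) gives $\hat d_{\rm TV}\ge cs^{1+\alpha}$.
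- If $(1+\alpha)\hat V>\frac12$, then by part (b) all leaves but one lie in $\hat F_{3s}$. The histogram differences sum to zero, so $\hat d_{\rm TV}\le C(s^{1+\alpha}+\sqrt{s\log n/n})$.

Consequently, $\hat d_{\rm TV}>n^{-1/2}$ whp on $\{(1+\alpha)\hat V<\frac12\}$. On the complement,
$$-\frac{\log\hat d_{\rm TV}}{\log n}=\min\Big\{(1+\alpha)\hat V,\ \frac{1+\hat V}2\Big\}+o_{\mathbb P}(1).$$
By Theorem 1(a), for $\frac12<x\le1$,
$$\mathbb P_0[\hat d_{\rm TV}>n^{-x}]\to2x-1,\qquad\mathbb P_1[\hat d_{\rm TV}>n^{-x}]\to\Big\langle\max\Big\{2x-1,\ \frac x{1+\alpha_F}\Big\}\Big\rangle .$$
Both probabilities are monotone in $x$ and their limits are continuous, so the convergence is locally uniform. A limiting false alarm rate $\beta$ forces $x\to(1+\beta)/2$, which gives the stated power.

The difference of the two limits is nonincreasing in $x$, and it tends to $\langle1/(2+2\alpha_F)\rangle$ as $x\downarrow\frac12$. The limiting power tends to the same value, so by monotonicity thresholds with $x\le\frac12$ do no better. Thresholds below $1/n$ have false alarm rate tending to $1$. ∎

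### A.5 A proof of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\Theta=\frac12\sum_{\text{leaves }A}|\nu(A)|$. By Theorem 1(c), $\Theta\ge c\hat s^{1+\alpha}$. By (6), the total variation at time $t$ equals $\gamma(t)\Theta$ up to a uniform error $O(\sqrt{\log n/n})$. This error is $o(\Theta)$ if $(1+\alpha)\hat V<\frac12$. Otherwise, Theorem 1(b) improves it to $O(\sqrt{\hat s\log n/n})$, which is again $o(\Theta)$. Since $\gamma$ is continuous and has its unique maximum at $t_0$, the claim follows. ∎

*Proof of Corollary 2.* On $\{\hat V>\frac12\}$, Step 3 of A.4 gives $\hat d_{\rm TV}\to0$.

On $\{\hat V<\frac12\}$, assume by symmetry that the large child of the root is $(\hat s,1]\times[0,1]$. Its splits in $x_1$ produce children with $\nu=0$, so by (1) they have score $O(\log n)$. A split in $x_2$ at distance $u\le\frac12$ from a face cuts off a box with $|\nu|=2\hat su$ and $\mu=(1+o(1))u$. Its score is
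$$(2\kappa+o(1))\,\hat s\sqrt{nu/(1-u)}+O(\log n).$$
Since $\hat s\sqrt n\ge n^\varepsilon$, the tree splits in $x_2$, at a threshold tending to $\frac12$.

The two children therefore converge to half squares. In each of them, the score divided by $\sqrt n$ converges uniformly to its population version. This follows from (1), and from the bound $C\sqrt{N(A)}$ on the score of a split with a small child $A$.

On a half square, $\mathbb E[T\mid X]$ takes two distinct values, separated by $x_1=\frac12$. This is therefore the unique best population split. So four nodes of depth three converge to the four quadrants, and $\hat d_{\rm TV}\to1$. By Theorem 1(a), each of the two cases has limiting probability $\frac12$. ∎
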